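# A Converse to Barron's Theorem for Depth-Two Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the functions that depth-two networks can approximate under the Gaussian distribution, with no restriction on weights or activations. Let $f:\mathbb R^d\to[-1,1]$ be $\mathrm{poly}(d)$-Lipschitz, and suppose that a sum of $s$ arbitrary ridge functions approximates $f$ with error $\epsilon$. We show that $f$ is approximated with error $\epsilon+\delta$ by a trigonometric sum whose coefficients have $\ell_1$ norm at most $2^k\binom{d+k}{k}$, where $k=O(\log(sd/\delta))$. Consequently, $f$ is approximable at subexponential width if and only if it is approximable at subexponential Fourier norm, and in that case ReLU networks with subexponential weights suffice. The same holds at the quasi-polynomial scale. Hence exponential lower bounds for ReLU networks with exponentially bounded weights extend to all weights and all activations. The proof rests on a dimension-free entropy inequality for sums of exponentials.

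## 1 Introduction and main result

Which functions can a small depth-$2$ network approximate? Barron [1] gave a sufficient condition: it is enough to be close to a function whose Fourier transform has small $L^1$ norm. Work on depth separation exhibits particular functions that cannot be approximated. We ask whether Barron's condition is also necessary. Inverse theorems such as [7] assume a norm bound on the approximating networks. The difficulty is to start from a bound on the *width* alone, since a few neurons of enormous norm may almost cancel and leave a function that resembles none of them.

The same difficulty shapes the known lower bounds. Daniely [5] showed that oscillating functions of an inner product correlate poorly with every neuron, which gives a width lower bound when the weights are at most exponential. Magnitude bounds also appear in [12, 16] and, for Gaussian inputs, in [3]. Eldan and Shamir [9] and Venturi et al. [18] avoid them by using special heavy-tailed distributions. The closest work to ours is by Zhu and Ren [19]. They use a rank test to rule out arbitrary ridge sums for a specific target on a cube, and they report a research note that treats radial targets under the Gaussian measure. Vardi and Shamir [17] remove large weights from ReLU networks for general targets, but increase the depth.

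We prove that, for Gaussian inputs, Barron's condition is necessary for every bounded target with a moderate gradient, whatever the weights and activations. The loss is polynomial at exponential width and at most quasi-polynomial in general. We do not know whether it is polynomial at polynomial width. Our proof is specific to the Gaussian measure and does not cover the sphere or the cube.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. A *depth-$2$ network of width $s$* is a function
$$N(x)=\sum_{j=1}^s\sigma_j(w_j\cdot x),$$
where $w_j\in\mathbb R^d$ and $\sigma_j:\mathbb R\to\mathbb R$ are arbitrary, provided each summand is square integrable. Biases and output weights are absorbed in the $\sigma_j$. A *ReLU network* has the form $b+\sum_jv_j\max(0,w_j\cdot x+b_j)$. For real-valued $f$, let $E_s(f)$ be the infimum of $\|f-N\|$ over depth-$2$ networks of width $s$, and define
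$$A_B(f)=\inf\Big\{\Big\|f-\sum_jc_je^{i\xi_j\cdot x}\Big\|\ :\ \xi_j\in\mathbb R^d,\ \sum_j|c_j|\le B\Big\},$$
where the sums are finite and of any length. The sampling argument of Maurey and Barron [1, 15] gives
$$E_s(f)\le A_B(f)+B/\sqrt s.\tag{1}$$
Our main theorem goes in the other direction.

**Theorem 1 (main).** *There is a universal constant $C$ with the following property. Let $f:\mathbb R^d\to[-1,1]$ be locally Lipschitz with $\mathbb E|\nabla f|^2\le L^2$, where $L\ge1$. For $s\ge1$ and $0<\delta\le\frac12$, put*
$$k=\lceil C\ln(sL/\delta)\rceil,\qquad B=2^k\binom{d+k}{k}.$$
*Then*
$$A_B(f)\le E_s(f)+\delta.$$
*Moreover, some ReLU network with width and weights at most $B^C$ approximates $f$ with error at most $E_s(f)+2\delta$.*

Note that $B\le(2d+2)^k$ and $B\le2^d4^k$, and that $B=2^{o(d)}$ if $k=o(d)$. Taking $\delta=1/d$ and using (1), we get the following characterization.

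**Corollary 2.** *Let $f_d:\mathbb R^d\to[-1,1]$ be as in Theorem 1, with $L=\mathrm{poly}(d)$. The following are equivalent.*

1. *$E_s(f_d)\to0$ for some $s=2^{o(d)}$.*
2. *$A_B(f_d)\to0$ for some $B=2^{o(d)}$.*
3. *ReLU networks with width and weights $2^{o(d)}$ approximate $f_d$ with error tending to $0$.*

*The same holds with $2^{(\log d)^{O(1)}}$ in place of $2^{o(d)}$.*

Write $\hat g(\xi)=\mathbb E\,g(x)e^{-i\xi\cdot x}$. By the Hahn–Banach theorem,
$$A_B(f)=\sup_{\|g\|\le1}\big(|\langle f,g\rangle|-B\|\hat g\|_\infty\big).\tag{2}$$
So, up to the loss above, correlation arguments like that of [5] are both valid and complete for unrestricted networks. A target is hard exactly when it correlates with a function that is nearly orthogonal to every plane wave.

As an application, we extend the principle of [5], that shallow networks do little better than polynomials on inner product functions, to every symmetry group with well-spread orbits.

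**Theorem 3.** *In the setting of Theorem 1, suppose that $f$ is invariant under a closed subgroup $\Gamma\le O(d)$. Let $\kappa=\sup_{|u|=1}\Pr[u\cdot Uu\ge\frac12]$, where $U$ is uniform in $\Gamma$. Then, for all $n$,*
$$E_s(f)\ \ge\ \min_{\deg p\le n}\|f-p\|-\delta-B\sqrt{\kappa+2^{-n/3}}.$$
*In particular, if $\kappa=2^{-\Omega(d)}$, the conditions of Corollary 2 at scale $2^{o(d)}$ hold if and only if polynomials of degree $o(d)$ approximate $f_d$ with error tending to $0$.*

By concentration on the sphere, $\kappa=2^{-\Omega(d)}$ for $O(d)$ and for its diagonal action on $\mathbb R^d\times\mathbb R^d$. This covers radial functions and inner product functions.

**Example 4.** Let $f(x,x')=\sin(d\,x\cdot x')$ on $\mathbb R^d\times\mathbb R^d$. There is $c>0$ such that, for large $d$, every depth-$2$ network of width at most $d^{cd}$ has error at least $\|f\|-d^{-cd}$. That is, it barely improves on the zero function. This is the $2^{\Omega(d\log d)}$ rate of [5], now with arbitrary weights and activations. In contrast, a depth-$3$ ReLU network with width and weights $\mathrm{poly}(d/\epsilon)$ has error at most $\epsilon$.

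Boundedness of $f$ cannot be dropped. The normalization of $\mathrm{Re}(x_1+ix_2)^n$ is a sum of $n+1$ ridge functions and has $L^2=n$, yet $\|\hat f\|_\infty\le2^{(1-n)/2}$.

The proof starts from the fact that if $F$ is a sum of $r$ exponentials, then $F(x+x')$ has rank at most $r$, however large the coefficients are. This is the observation behind the partial derivative method [14] and the test in [19]. We then tilt $F$ at random and track the entropy of its singular values. This step draws on stochastic localization [8] and on entropy arguments for quantum de Finetti theorems [4]. The main new ingredients are the resulting inequality (Lemma 6) and decomposition (Theorem 8).

## 2 Proofs

We work in the complex space $\mathcal H=L^2(\gamma)$, with inner products linear in the first argument. For $a,b\in\mathbb C^d$ we write $a\cdot b=\sum_ia_ib_i$ and $\langle a,b\rangle=a\cdot\bar b$. We identify $\mathcal H\otimes\mathcal H$ with functions of two independent Gaussian vectors. For $\Psi\in\mathcal H\otimes\mathcal H$, the partial inner products $\langle\Psi,u\rangle_1$ and $\langle\Psi,v\rangle_2$ are the vectors of $\mathcal H$ defined by
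$$\langle\langle\Psi,u\rangle_1,v\rangle=\langle\langle\Psi,v\rangle_2,u\rangle=\langle\Psi,u\otimes v\rangle.$$
The *hull* of a set is the closure of its linear combinations with coefficients of $\ell_1$ norm at most $1$.

### 2.1 Some Harmonic Analysis in Gaussian Space

Let $h_\alpha$, $\alpha\in\mathbb N^d$, be the orthonormal Hermite basis, and let $\phi_l$ denote the degree-$l$ component of $\phi\in\mathcal H$. For $0\le\rho\le1$ put $T_\rho\phi=\sum_l\rho^l\phi_l$. For $a\in\mathbb C^d$ put
$$e_a(x)=e^{a\cdot x-a\cdot a/2},\qquad\tilde e_a=e^{-|a|^2/2}e_a.$$
If $a=\mu+i\xi$ with $\mu,\xi$ real, then $\tilde e_a(x)$ is a unimodular constant times $e^{i\xi\cdot x}e^{\mu\cdot x-|\mu|^2}$. We use the following standard facts.

**Proposition 5** (see [10] for 1–3 and [15] for 4).

1. *$e_a=\sum_\alpha a^\alpha h_\alpha/\sqrt{\alpha!}$ and $\langle e_a,e_b\rangle=e^{\langle a,b\rangle}$. The $e_a$ are linearly independent and span a dense subspace.*
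2. *$T_\rho\phi(x)=\mathbb E_{y\sim\gamma}\phi(\rho x+\sqrt{1-\rho^2}\,y)$ and $T_\rho e_a=e_{\rho a}$. Also $\mathbb E|\nabla\phi|^2=\sum_ll\|\phi_l\|^2$.*
3. *A polynomial $p$ of degree at most $l$ satisfies $\|p\|_{L^4}\le3^{l/2}\|p\|$.*
4. *Every point in the hull of a set of vectors of norm at most $1$ is within $2/\sqrt J$ of a combination of $J$ of them with coefficients of $\ell_1$ norm at most $1$.*

For $m\in\mathbb C^d$ and $0<t<1$, define the *displacement* $D_m:\mathcal H\to\mathcal H$ and the *splitting* $V_t:\mathcal H\to\mathcal H\otimes\mathcal H$ by
$$D_m\phi(x)=\tilde e_m(x)\,\phi(x-2\,\mathrm{Re}\,m),\qquad V_t\phi(x,x')=\phi(\sqrt t\,x+\sqrt{1-t}\,x').$$
Direct substitution gives
$$D_me_a=e^{-|m|^2/2-\langle a,m\rangle}e_{a+m},\qquad V_te_a=e_{\sqrt t\,a}\otimes e_{\sqrt{1-t}\,a}.$$
Thus $D_m$ is unitary with inverse $D_{-m}$, and $V_t$ is an isometry. Fix $\theta=2/\sqrt5<1$. We will need two identities:
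$$\langle V_t\phi,\tilde e_{\sqrt t\,m}\rangle_1=D_{\sqrt{1-t}\,m}T_{\sqrt{1-t}}D_{-m}\phi,\tag{3}$$
$$(D_{-m}\otimes T_{\sqrt3/2}D_{-m})V_{1/2}=(T_\theta\otimes I)V_{5/8}D_{-\sqrt2m}.\tag{4}$$
It suffices to check them on $e_a$. Both sides of (3) give $e^{t\langle a,m\rangle-t|m|^2/2}e_{\sqrt{1-t}\,a}$. With $b=a-\sqrt2m$, both sides of (4) give $e^{\sqrt2\langle a,m\rangle-|m|^2}e_{b/\sqrt2}\otimes e_{\sqrt{3/8}\,b}$.

### 2.2 An Entropy Inequality

Call a function *$r$-sparse* if it is a linear combination of at most $r$ of the $e_a$. Let $F=\sum_{j=1}^rc_je_{a_j}$ have norm $1$, with distinct $a_j$ and nonzero $c_j$. For $t>0$ and $z\in\mathbb C^d$ define
$$F_{t,z}=\sum_jc_je^{a_j\cdot z}e_{\sqrt t\,a_j},\qquad Z(t,z)=\|F_{t,z}\|^2,$$
$$W(t,z)=\min_{m\in\mathbb C^d}\sum_{i=1}^d\|\partial_iF_{t,z}-m_iF_{t,z}\|^2,$$
where $\partial_i=\partial/\partial z_i$. The quantity $W$ measures how far $F_{t,z}$ is from a single exponential.

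Let $z_\tau\in\mathbb C^d$ have independent, circularly symmetric complex Gaussian coordinates of variance $\tau$. Then
$$\mathbb E\,e^{a\cdot z_\tau+\overline{b\cdot z_\tau}}=e^{\tau\langle a,b\rangle},\tag{5}$$
and the density of $z_\tau$ solves the heat equation for $\Delta=\sum_i\partial_i\bar\partial_i$.

**Lemma 6.** $\displaystyle\int_{1/2}^1\mathbb E\,W(t,z_{1-t})\,dt\le\ln r.$

*Proof.* Let $K_t$ be the $r$-dimensional span of the $e_{\sqrt t\,a_j}$. For $t_1,t_2>0$ with sum $t$, consider
$$M(t_1,t_2,z)=V_{t_1/t}F_{t,z}=\sum_jc_je^{a_j\cdot z}\,e_{\sqrt{t_1}a_j}\otimes e_{\sqrt{t_2}a_j}\ \in K_{t_1}\otimes K_{t_2}.$$
In the orthonormal bases given by Gram–Schmidt, this is the $r\times r$ matrix $P(t_1)\,\mathrm{diag}(c_je^{a_j\cdot z})\,P(t_2)^T$, where $P$ is smooth and invertible. Its squared singular values $\lambda_1,\dots,\lambda_r$ are therefore positive, and they sum to $Z$. Our potential is
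$$\Phi(t_1,t_2,z)=Z\ln Z-\sum_p\lambda_p\ln\lambda_p,\qquad0\le\Phi\le Z\ln r.$$

Fix $t_1$. The $\lambda_p$ are the eigenvalues of the positive definite operator on $K_{t_1}$ given by
$$R(t_1,t_2,z)=MM^*=\sum_{j,l}c_j\bar c_l\,e^{a_j\cdot z+\overline{a_l\cdot z}+t_2\langle a_j,a_l\rangle}\;e_{\sqrt{t_1}a_j}\,e_{\sqrt{t_1}a_l}^{\,*}.\tag{6}$$
Thus $\Phi=\varphi(R)$, where $\varphi(R)=\mathrm{tr}R\ln\mathrm{tr}R-\mathrm{tr}(R\ln R)$. Formula (6) shows that $\partial_{t_2}R=\Delta R$. In the chain rule the terms involving $\varphi'$ cancel, leaving
$$(\partial_{t_2}-\Delta)\Phi=-\sum_i\varphi''(R)[\partial_iR,(\partial_iR)^*],$$
where the Hessian is extended complex bilinearly.

Let $\Lambda(u,v)=(u-v)/(\ln u-\ln v)$ be the logarithmic mean, with $\Lambda(u,u)=u$. At $R=\mathrm{diag}(\lambda_p)$, the derivative of the matrix logarithm in direction $X$ has entries $X_{pq}/\Lambda(\lambda_p,\lambda_q)$ [2, Section V.3]. Hence
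$$-\varphi''(R)[X,X^*]=\sum_{p,q}\frac{|X_{pq}|^2}{\Lambda(\lambda_p,\lambda_q)}-\frac{|\mathrm{tr}X|^2}{Z}.$$
Choose fixed orthonormal bases in which $M=\mathrm{diag}(\sqrt{\lambda_p})$ at the point under consideration, and write $M^i=\partial_iM$. Since $M$ is holomorphic in $z$, we have $\partial_iR=M^iM^*$, with entries $M^i_{pq}\sqrt{\lambda_q}$. Therefore
$$(\partial_{t_2}-\Delta)\Phi=\sum_i\Big(\sum_{p,q}|M^i_{pq}|^2\frac{\lambda_q}{\Lambda(\lambda_p,\lambda_q)}-\frac{|\langle M^i,M\rangle|^2}{Z}\Big).$$
Exchanging the two tensor factors gives the same formula for $(\partial_{t_1}-\Delta)\Phi$, with $\lambda_p$ in the numerator. We average the two formulas and use $\Lambda(u,v)\le(u+v)/2$ to get
$$\Big(\frac{\partial_{t_1}+\partial_{t_2}}2-\Delta\Big)\Phi\ \ge\ \sum_i\Big(\|M^i\|^2-\frac{|\langle M^i,M\rangle|^2}{Z}\Big)=W(t,z).$$
The last equality holds because $V_{t_1/t}$ is an isometry.

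For $t_1,t_2\in[\frac14,\frac12]$, the matrices $M$ and $M^{-1}$ and their derivatives grow at most exponentially in $|z|$. The same then holds for $\Phi$ and its first two derivatives. So we may differentiate under the expectation and integrate by parts:
$$\frac d{dt}\,\mathbb E\,\Phi(\tfrac t2,\tfrac t2,z_{1-t})\ \ge\ \mathbb E\,W(t,z_{1-t}).$$
The expectation being differentiated is nonnegative at $t=\frac12$ and at most $\ln r$ at $t=1$. Integrating proves the lemma. ∎

We deduce that a suitable displacement moves a polynomial fraction of any sparse function to logarithmic Hermite degree.

**Lemma 7.** *If $F$ is $r$-sparse, there is $m\in\mathbb C^d$ with $\|T_{\sqrt3/2}D_{-m}F\|\ge r^{-3}\|F\|$.*

*Proof.* Assume that $\|F\|=1$ and that $F$ has exactly $r$ terms. If $r=1$, take $m=a_1$. Otherwise, Lemma 6 gives $t\in[\frac12,1]$ with $\mathbb E\,W(t,z_{1-t})\le2\ln r$.

Put $R_z=R(\frac14,t-\frac14,z)$ and $R_*=R(\frac14,\frac34,0)$. For $z=z_{1-t}$, equations (5) and (6) give $\mathbb ER_z=R_*$. In particular $\mathbb EZ=1$ and $\mathbb E\,\mathrm{tr}(R_*^{-1}R_z)=r$. It follows that some $z$ satisfies
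$$\frac{W}{2\ln r}+\frac{\mathrm{tr}(R_*^{-1}R_z)}r\le2Z.$$
For this $z$ we have $W\le4Z\ln r$ and $R_z\preceq2rZR_*$. We extend both operators by zero on $K_{1/4}^\perp$.

Let $m$ attain the minimum defining $W(t,z)$, and put $\phi=D_{-\sqrt t\,m}F_{t,z}$. Since $\nabla e_a=ae_a$, we have $\mathbb E|\nabla\phi|^2=tW$. Hence the probability distribution $\|\phi_l\|^2/Z$ on degrees has mean at most $4\ln r$. By (3) and Jensen's inequality,
$$\langle R_z\tilde e_{m/2},\tilde e_{m/2}\rangle=\big\|\langle V_{1/(4t)}F_{t,z},\tilde e_{m/2}\rangle_1\big\|^2=\sum_l\Big(1-\frac1{4t}\Big)^l\|\phi_l\|^2\ge Z\,2^{-4\ln r}\ge Zr^{-3}.$$
Using (3) once more,
$$\|T_{\sqrt3/2}D_{-m}F\|^2=\langle R_*\tilde e_{m/2},\tilde e_{m/2}\rangle\ge\frac1{2r^4}\ge r^{-6}.\qquad∎$$

### 2.3 Decomposition into Packets

A *packet* is a function $D_mT_\theta\chi$ with $m\in\mathbb C^d$ and $\|\chi\|\le1$. Thus, up to a displacement, its Hermite expansion decays geometrically. Let $\mathcal P$ be the hull of the packets. The next bound depends neither on the dimension nor on the coefficients of $F$. The original coefficients admit no such bound; compare the ill-posedness of low-rank tensor approximation [6].

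**Theorem 8.** *If $F$ is $r$-sparse and $\|F\|=1$, then for every $\delta>0$, $F$ is within $\delta$ of $(r^8/\delta)\mathcal P$.*

*Proof.* Write $V=V_{1/2}$. The tensor $VF$ has rank at most $r$. Take its singular value decomposition $VF=\sum_{p\le r}\alpha_pu_p\otimes v_p$. We first show that
$$r^{-3}\alpha_pu_p\in\mathcal P\qquad\text{and}\qquad r^{-3}\alpha_pv_p\in\mathcal P.\tag{7}$$

Let $u\in\mathcal H$ be arbitrary. The function $F_u=\langle VF,u\rangle_1$ is $r$-sparse. By Lemma 7, there are $m$ and a unit vector $v$ with $|\langle T_{\sqrt3/2}D_{-m}F_u,v\rangle|\ge r^{-3}\|F_u\|$. Put $\psi=\langle VF,D_mT_{\sqrt3/2}v\rangle_2$. By (4),
$$D_{-m}\psi=T_\theta\langle V_{5/8}D_{-\sqrt2m}F,v\rangle_2,$$
so $\psi$ is a packet. Furthermore,
$$|\langle\psi,u\rangle|=|\langle F_u,D_mT_{\sqrt3/2}v\rangle|\ge r^{-3}\|F_u\|\ge r^{-3}|\langle F_u,v_p\rangle|=|\langle r^{-3}\alpha_pu_p,u\rangle|.$$
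So no $u$ separates $r^{-3}\alpha_pu_p$ from $\mathcal P$, which proves the first half of (7). The second half follows because $VF$ is symmetric in its two arguments.

Next, we claim that $V^*(\psi\otimes\psi')$ is a packet whenever $\psi$ and $\psi'$ are. The product $\psi\otimes\psi'$ is a packet on $\mathbb R^{2d}$, and orthogonal changes of variables preserve packets. In the variables $y=(x+x')/\sqrt2$ and $y'=(x-x')/\sqrt2$, it therefore equals $(D_mT_\theta\otimes D_{m'}T_\theta)\chi$ for some $m,m'$ and $\|\chi\|\le1$. The operator $V^*$ integrates out $y'$, which yields the packet $D_mT_\theta\langle\chi,T_\theta D_{-m'}1\rangle_2$.

By bilinearity, continuity and (7), $\alpha_pV^*(u_p\otimes v_p)\in(r^6/\alpha_p)\mathcal P$ whenever $\alpha_p>0$. Now write
$$F=V^*VF=\sum_p\alpha_pV^*(u_p\otimes v_p).$$
The terms with $\alpha_p<\delta/\sqrt r$ sum to a function of norm at most $\delta$, because the $u_p\otimes v_p$ are orthonormal. The remaining terms sum to an element of $(r^{7.5}/\delta)\mathcal P$. ∎

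### 2.4 Main Result

*Proof of Theorem 1.* Put $\ell=\ln(sL/\delta)$. All implicit constants below are universal. It suffices to prove the theorem with additional error $O(\delta)$, since we can then rescale $\delta$. Let $N$ be a depth-$2$ network of width $s$, and put $\epsilon=\|f-N\|$. The zero network has error at most $1$, so we may assume $\epsilon\le1$.

**Step 1: from ridge functions to packets.** Let $n=\lceil L^2/\delta^2\rceil$. By Proposition 5, $\sum_{l>n}\|f_l\|^2\le\delta^2$. So the projection $N_{\le n}$ of $N$ onto degrees at most $n$ is within $\epsilon+\delta$ of $f$.

For a unit vector $w$, the degree-$l$ component of $\sigma(w\cdot x)$ is a multiple of $\frac{d^l}{dt^l}e_{tw}\big|_{t=0}$. For all $l\le n$, this derivative is an $L^2$ limit of finite differences on the common nodes $t=0,\zeta,\dots,n\zeta$, as $\zeta\to0$. Hence $N_{\le n}$ is a limit of $r$-sparse functions, where $r=s(n+1)$. Choose such a function $F$ with $\|f-F\|\le\epsilon+2\delta$, and note that $\|F\|\le3$.

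Put $Q=3r^8/\delta$, $\eta=\delta/Q$ and $J=\lceil\eta^{-2}\rceil$. All of $Q$, $1/\eta$ and $J$ are $e^{O(\ell)}$. By Theorem 8 and Proposition 5(4), $F$ is within $O(\delta)$ of a combination of $J$ packets with coefficients of $\ell_1$ norm at most $Q$. In each packet, truncate $T_\theta\chi$ at a degree $k_0=O(\ell)$ for which $\theta^{k_0}\le\eta$. We obtain
$$G=\sum_{j=1}^Jb_jD_{m_j}p_j,\qquad\|f-G\|\le\epsilon+O(\delta),$$
where $\sum_j|b_j|\le Q$, $\deg p_j\le k_0$ and $\|p_j\|\le1$.

**Step 2: removing distant packets.** Here we use the boundedness of $f$. Choose $\tau=O(\sqrt\ell)$ so that
$$Je^{-\tau^2/34}\le\delta^2,\qquad3^{k_0/2}e^{-\tau^2/136}\le\eta.$$
Let $\mu_j=\mathrm{Re}\,m_j$, and call $j$ *far* if $|\mu_j|>\tau$. Define a cutoff $H:\mathbb R^d\to[0,1]$ by
$$H(x)=\Pr_{y\sim\gamma}\big[\mu_j\cdot(x+4y)\le\tau|\mu_j|\text{ for all far }j\big].$$
For $x\sim\gamma$, the vector $x+4y$ has covariance $17I$. A union bound gives $\|1-H\|^2\le\mathbb E(1-H)\le\delta^2$. Since $|f|\le1$,
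$$\|f-HG\|\le\|(1-H)f\|+\|H(f-G)\|\le\epsilon+O(\delta).$$

Write $H^j(x)=H(x+2\mu_j)$, so that $H\cdot D_{m_j}p_j=D_{m_j}(H^jp_j)$. If $j$ is far, then $\mathbb E(H^j)^4\le\mathbb EH^j\le e^{-\tau^2/34}$. Hölder's inequality and Proposition 5(3) then give $\|H^jp_j\|\le\eta$.

For the other $j$, observe that $H^j$ is $T_{1/\sqrt{17}}$ applied to an indicator function. Its degree-$l$ component therefore has $L^4$ norm at most $(3/17)^{l/2}\le2^{-l}$. Choose $k_1=O(\ell)$ with $3^{k_0/2}2^{-k_1}\le\eta$, and put $K=k_0+k_1$. Truncating $H^j$ at degree $k_1$ shows that $H^jp_j$ is within $\eta$ of a polynomial of degree at most $K$. It is thus within $\eta$ of its orthogonal projection $q_j$ onto these polynomials, and $\|q_j\|\le1$. Consequently,
$$G'=\sum_{j:\,|\mu_j|\le\tau}b_jD_{m_j}q_j\qquad\text{satisfies}\qquad\|f-G'\|\le\epsilon+O(\delta).$$

**Step 3: from packets to plane waves.** Fix a multi-index $\alpha$. Let $\omega_1,\dots,\omega_d$ be independent and uniform on the unit circle, and put $a_i=\sqrt{\alpha_i}\,\omega_i$. By Proposition 5(1),
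$$\mathbb E\,\bar\omega^\alpha e_a=\sqrt{\alpha^\alpha/\alpha!}\;h_\alpha.$$
Since $\alpha^\alpha\ge\alpha!$, every $h_\alpha$ of degree at most $K$ lies in $e^{K/2}$ times the hull of $\{\tilde e_a:|a|\le\sqrt K\}$. The Hermite coefficients of $q_j$ have $\ell_1$ norm at most $\binom{d+K}K^{1/2}$, and $D_m\tilde e_a$ is a unimodular multiple of $\tilde e_{a+m}$. So $G'$ lies in $Q'$ times the hull of $\{\tilde e_a:|\mathrm{Re}\,a|\le\tau'\}$, where
$$Q'=Qe^{K/2}\binom{d+K}K^{1/2},\qquad\tau'=\tau+\sqrt K=O(\sqrt\ell).$$

Up to a phase, each such $\tilde e_a$ equals $e^{i\xi\cdot x}e^Y$, with $Y=\mu\cdot x-|\mu|^2$ and $|\mu|\le\tau'$. Let $\beta=2\tau'^2+\ln(Q'/\delta)$, and replace $e^Y$ by $e^\beta e^{-|Y-\beta|}$. The error is at most
$$\|e^Y\mathbf 1_{Y>\beta}\|\le e^{-\beta}\|e^{2Y}\|=e^{2|\mu|^2-\beta}\le\delta/Q'.$$
The function $e^{-|Y-\beta|}$ is in the hull of the plane waves, because $e^{-|u|}=\int e^{iut}\frac{dt}{\pi(1+t^2)}$. Hence $G'$ is within $\delta$ of $Q'e^\beta$ times that hull. For $C$ large enough,
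$$Q'e^\beta=Q'^2e^{2\tau'^2}/\delta=e^{O(\ell)}\binom{d+K}K\le B.$$
Taking the infimum over $N$ proves the first assertion.

**Step 4: ReLU networks.** Let $B_0=Q'e^\beta$. Take a trigonometric sum $S$ with coefficients of $\ell_1$ norm at most $B_0$ and $\|f-S\|\le E_s(f)+O(\delta)$. Put $\rho=1-\delta^2/L^2$. Since $(1-\rho^l)^2\le l(1-\rho)$, we have $\|f-T_\rho f\|\le\delta$. So replacing $S$ by $T_\rho S$ adds at most $\delta$ to the error. Moreover,
$$T_\rho e^{i\xi\cdot x}=e^{-(1-\rho^2)|\xi|^2/2}e^{i\rho\xi\cdot x}.$$
Discarding the frequencies with $|\xi|>\Omega=(L/\delta)\sqrt{2\ln(B_0/\delta)}$ therefore costs at most another $\delta$.

Apply Proposition 5(4) and take real parts. With a further error $O(\delta)$, this leaves $\lceil(B_0/\delta)^2\rceil$ cosines with coefficients of $\ell_1$ norm at most $B_0$. Each cosine is a bounded $\Omega$-Lipschitz function of one standard Gaussian variable. Interpolate it linearly on $[-B_0/\delta,B_0/\delta]$ with mesh at most $\delta/(B_0\Omega)$, and extend it by constants. The interpolant has $L^2$ error $O(\delta/B_0)$, and it is a ReLU network with width and weights polynomial in $B_0\Omega/\delta$. Summing these networks gives width and weights $B_0^{O(1)}\le B^C$. ∎

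The ridge structure was used only in Step 1. If each neuron is instead an arbitrary square-integrable function of $q$ linear forms, finite differences on a $q$-dimensional grid give $r=s(n+1)^q$. Theorem 1 then holds with $k$ replaced by $qk$. This includes depth-$3$ networks whose second hidden layer has fan-in $q$. Some restriction of this kind is needed: with a suitable activation, two hidden layers of width $O(d)$ approximate every continuous function on a cube [11].

### 2.5 Invariant Functions and the Sine Function

*Proof of Theorem 3.* Let $f_{>n}=\sum_{l>n}f_l$, so that $\|f_{>n}\|=\min_{\deg p\le n}\|f-p\|$. We may assume that this is nonzero, and we put $g=f_{>n}/\|f_{>n}\|$. Then $\langle f,g\rangle=\|f_{>n}\|$. Since $g$ is $\Gamma$-invariant,
$$|\hat g(\xi)|^2\le\|\mathbb E_Ue^{iU\xi\cdot x}\|^2=\mathbb E_Ue^{-|\xi-U\xi|^2/2}\le\kappa+e^{-|\xi|^2/2}.$$
Since $g$ has no components of degree at most $n$, Proposition 5(1) also gives
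$$|\hat g(\xi)|^2\le e^{-|\xi|^2}\sum_{l>n}\frac{|\xi|^{2l}}{l!}\le2^{-n}e^{|\xi|^2}.$$
Use the first bound when $e^{|\xi|^2}\ge2^{2n/3}$ and the second otherwise. This gives $\|\hat g\|_\infty^2\le\kappa+2^{-n/3}$, and the inequality follows from (2) and Theorem 1.

For the last assertion, if $s=2^{o(d)}$, take $\delta=1/d$ and $n=\lceil6\log_2(dB)\rceil=o(d)$. Conversely, the polynomials of degree at most $n$ are spanned by ridge polynomials of degree at most $n$ [13]. Each is therefore a depth-$2$ network of width $\binom{d+n}n$, which is $2^{o(d)}$ for $n=o(d)$. ∎

*Proof of Example 4.* The dimension is $2d$, and we can take $L^2=2d^3$. Integrating over $x'$ first gives, for real $t$,
$$\big|\mathbb E\,e^{itx\cdot x'-i\xi\cdot x-i\xi'\cdot x'}\big|\le\mathbb E\,e^{-|tx-\xi'|^2/2}\le(1+t^2)^{-d/2}.$$
Hence $\|\hat f\|_\infty\le d^{-d}$ and $\|f\|^2\to\frac12$. Take $s=\lfloor d^{cd}\rfloor$ and $\delta=d^{-cd}/2$. If $c$ is small enough and $d$ is large, then $B\le2^{2d}4^k\le d^{d/2}$. Theorem 1 and (2), with $g=f/\|f\|$, give
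$$E_s(f)\ge\|f\|-\delta-2d^{-d/2}\ge\|f\|-d^{-cd}.$$

The upper bound follows the construction of [5]. Outside an event of probability $\epsilon^2$, all coordinates are $O(\sqrt{\ln(d/\epsilon)})$. On this range, a first hidden layer computes
$$x\cdot x'=\tfrac14\sum_i\big((x_i+x_i')^2-(x_i-x_i')^2\big)$$
to within $\epsilon/d$, by interpolating each square. A second hidden layer interpolates $t\mapsto\sin(dt)$ to within $\epsilon$ on the resulting range, by a function with values in $[-1,1]$ on all of $\mathbb R$. The total error is $O(\epsilon)$, and the widths and weights are $\mathrm{poly}(d/\epsilon)$. Rescaling $\epsilon$ completes the proof. ∎

## References

[1] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 1993.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] C. Bortolotto, F. Ganacim and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

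[4] F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.

[5] A. Daniely. Depth separation for neural networks. *COLT*, 2017.

[6] V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 2008.

[7] W. E, C. Ma and L. Wu. The Barron space and the flow-induced function spaces for neural network models. *Constr. Approx.*, 2022.

[8] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[9] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.

[12] J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS*, 2013.

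[13] A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

[14] N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity*, 1997.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[16] I. Safran, D. Reichman and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. *COLT*, 2025.

[17] G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

[18] L. Venturi, S. Jelassi, T. Ozuch and J. Bruna. Depth separation beyond radial functions. *JMLR*, 2022.

[19] Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.
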